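# Signaling random access code boxes as asymptotic non-local resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n\to1)$ racbox (RB) is a box that wins a random access code once Alice sends Bob one bit. A no-signaling RB is known to be equivalent to the $B_n$-BOX, a generalized PR-BOX, while one copy of a certain signaling RB cannot simulate it. We study how much of this weakness remains when many copies, shared randomness and a vanishing error are allowed.

For bits the loss is at most a constant factor. For every $n$ and every RB, twelve copies per simulated $B_n$-BOX suffice, with no communication. Some loss is unavoidable: there are RBs with arbitrarily weak signaling that need at least $8/7$ copies. The known signaling RB needs between $\frac{n-1}{n\gamma}$ and $1+\frac{n-1}{n\gamma}$ copies, where $\gamma=\log_2\frac{1+\sqrt2}{2}$. If Bob makes the same choice in all simulated boxes, the lower value is exact, and we find the entire trade-off for this RB with forward communication.

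For $d$its no constant works. We show that two RBs, one signaling and one no-signaling, need at least $(1-o(1))\frac{n-1}{n}d$ copies per box as $d\to\infty$.

## I. Introduction

The PR-BOX of Popescu and Rohrlich [1] violates the CHSH inequality maximally without permitting communication. With one transmitted bit it wins the $(2\to1)$ random access code (RAC), in which Bob must learn whichever of Alice's two bits he chooses [2]. This fact underlies the principle of information causality [3].

Grudka et al. [4] asked whether the converse holds. They called any box that wins the RAC with one transmitted bit a racbox, and proved that a no-signaling RB is equivalent to a PR-BOX. They also found a signaling RB that cannot simulate one. Chaturvedi, Horodecki and Pawłowski [5] extended this to $n$ inputs and to $d$its. Their Theorem 2 states that when one signaling RB and one bit of communication are turned into a perfect $B_n$-BOX, the channel left over has capacity at most $1/n$.

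These separations concern a single copy and perfect simulation. The trade-off for imperfect simulation is raised as a question in [4]. Many-copy conversion [6, 7], distillation [8, 9] and monotones [10] have been developed for no-signaling boxes, but we know of no many-copy analysis of signaling RBs. Enough signaling boxes can simulate any no-signaling box, so the quantity of interest is the rate. Here we bound this rate from both sides, for arbitrary adaptive wirings.

The first part deals with bits. For the signaling RB of [4, 5] we find all asymptotic resource inequalities with forward communication and $B_n$-BOXes, provided that Bob's choice is common to the simulated boxes (Theorem 1). For independent choices this fixes the number of copies per box to within one, and bounds the leftover capacity by $2/n$. We then show that arbitrarily weak signaling already destroys a constant fraction of the value of an RB (Theorem 2).

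Our main construction limits how far this can go: twelve copies per box are enough for every binary RB (Theorem 3). The difficult case is a box with small signaling strength $\delta$. Its errors have entropy of order $\delta\log(1/\delta)$, while as an ordinary channel it carries only $O(\delta^2)$ bits with which to correct them.

The second part deals with $d$its. There the loss grows linearly in $d$ for the analogous signaling RB, and at least linearly for the no-signaling RB (3) of [5] (Theorem 5).

Several tools are adapted from earlier work. Lemma 1 is a depolarization argument as in [11]. Lemma 2 uses backward decoding [12] and the catalytic use of communication [13, 14]. Distributed majority comes from Brassard et al. [15]. The telescoping sum in Appendix A adapts the Gel'fand–Pinsker converse [16] to a receiver who acts on the channel. The comparison of two chain rules in Appendix B is due to Beigi and Gohari [10].

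## II. The binary case

We define the resources first and then relate them. Throughout, $n\ge2$, logarithms have base 2, and $h$ is the binary entropy.

### $(n\to1)$ RB, $B_n$-BOX and asymptotic simulation

In an **$(n\to1)$ RB**, Alice inputs bits $a_0,\dots,a_{n-1}$ and receives a bit $A$. Bob inputs $b\in\{0,\dots,n-1\}$ and a bit $A'$, and receives a bit $B$. The law of $A$ does not depend on Bob's inputs, and $B=a_b$ whenever $A'=A$.

In a **$B_n$-BOX**, Alice inputs bits $x_1,\dots,x_{n-1}$ and Bob inputs $y\in\{0,\dots,n-1\}$. Their outputs are uniform subject to $X\oplus Y=x_y$, where $x_0=0$.

For $0\le\delta\le1$, let $\mathrm{RB}_\delta$ be the box in which $A$ is uniform and

$$B=a_b\oplus(A\oplus A')(1\oplus\xi), \tag{1}$$

where $\xi$ is an independent hidden coin with $P(\xi=1)=\delta$. Then $\mathrm{RB}_0$ is the no-signaling RB, and $\mathrm{RB}_{1/2}$ is the signaling RB of [4, 5].

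**Lemma 1.** *One copy of any $(n\to1)$ RB, with shared randomness, exactly simulates $\mathrm{RB}_\delta$ for some $\delta\in[0,1]$.*

The parties share uniform $r\in\{0,1\}^n$, $s\in\{0,1\}$ and $t\in\mathbb Z_n$. They give the box the inputs

$$\tilde a_{j+t}=a_j\oplus r_j,\qquad \tilde b=b+t,\qquad \tilde A'=A'\oplus s,$$

and output $A=\tilde A\oplus s$ and $B=\tilde B\oplus r_b$. The inner inputs are uniform whatever the outer inputs are. Hence the pair

$$(A\oplus A',\,B\oplus a_b)=(\tilde A\oplus\tilde A',\,\tilde B\oplus\tilde a_{\tilde b})$$

has a fixed law. Its first bit is uniform, because $\tilde A$ is independent of $\tilde A'$. Its second bit vanishes whenever the first does. This is (1). $\blacksquare$

In a **protocol**, shared randomness is free. Alice uses her sides of $N$ copies and then sends $C$ bits to Bob, who then uses his sides. Each party chooses both inputs and order adaptively, and the two orders may differ. Nothing flows from Bob to Alice, so letting her finish first loses no generality.

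The goal is to simulate $M$ $B_n$-BOXes and to deliver an $R$-bit *payload* given to Alice at the start. The error is the worst-case probability that the payload or any of the $M$ relations $X\oplus Y=x_y$ is wrong. Adding a shared random bit to each pair of outputs makes them uniform, so only these relations matter.

We write

$$\nu\,\mathrm{RB}+\kappa\,\text{c-bit}\ \ge\ \mu\,B_n+r\,\text{c-bit} \tag{2}$$

if, for every $\tau>0$ and all large $k$, some protocol with error at most $\tau$ has

$$N\le(1+\tau)\nu k,\quad C\le(1+\tau)\kappa k,\quad M\ge(1-\tau)\mu k,\quad R\ge(1-\tau)rk.$$

In particular, $\kappa=0$ means no communication at all. Such inequalities can be scaled and added.

We write $B_n^*$ in place of $B_n$ if Bob is promised the same choice $y$ in all $M$ boxes. The **cost** $c(\mathrm{RB})$ is the infimum of those $\nu$ with $\nu\,\mathrm{RB}\ge B_n$, and $c^*(\mathrm{RB})$ is defined likewise with $B_n^*$. Clearly $c^*\le c$. The inputs $a=x$, $b=y$, $A'=0$ show that $c(\mathrm{RB}_0)\le1$.

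We use three standard coding facts [17] about words of length $k$ over $d$ symbols. Put $h_d(t)=h(t)+t\log(d-1)$, and let $t\le1-1/d$ in the first two facts.

- **Covering.** Some set of $2^{k(\log d-h_d(t))+o(k)}$ words contains a word within Hamming distance $tk$ of every word.
- **Errors.** A shared random codebook carries $k(\log d-h_d(t))-o(k)$ bits with vanishing error, if the additive noise is independent of the codebook and has weight at most $tk+o(k)$ with probability tending to one.
- **Erasures.** It carries $tk\log d-o(k)$ bits if each symbol independently survives erasure with probability $t$.

### Relationships

For a signaling box only the net communication matters.

**Lemma 2.** *Let $\delta,\nu>0$. If (2) holds for $\mathrm{RB}_\delta$, then it holds with $(\kappa,r)$ replaced by any $\kappa',r'\ge0$ such that $r'-\kappa'\le r-\kappa$.*

Alice runs her part of the given protocol $L$ times on fresh boxes. Let $m_\ell$ be the string she ought to send in round $\ell$, and let $m_0$ be empty. Before round $\ell$ she joins $m_{\ell-1}$ to $r'k$ new payload bits. She divides this string between the payload of round $\ell$ and $\kappa'k$ bits of real communication. Since $\kappa+r'\le r+\kappa'$, only $O(\tau k)$ bits fail to fit.

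These leftovers and the final string $m_L$ amount to $O(k+\tau Lk)$ bits. With $b=A'=0$, the box is a binary symmetric channel with crossover probability $(1-\delta)/2<1/2$. So $O(k+\tau Lk)$ further copies carry these bits, where the constant depends on $\delta$.

Bob decodes $m_L$ and runs round $L$, which gives him $m_{L-1}$. He continues backwards in this way. The error is at most $L\tau+o(1)$, and the relative overhead is $O(1/L+\tau)$. Take $L$ large and then $\tau$ small. $\blacksquare$

The same channel lets us ignore any $o(k)$ bits of communication when $\delta>0$. We now show that a signaling RB returns more communication than is invested in it.

**Resource Inequality 1.** *For $0<\delta\le1$,*

$$\mathrm{RB}_\delta\ \ge\ \gamma_\delta\,\text{c-bit},\qquad \gamma_\delta:=\max_{0\le p\le1/2}\big[h(p)-h((1-\delta)p)\big]\ \ge\ \frac{2\delta}{5}. \tag{3}$$

Fix $p$ and take $k$ copies. The following protocol realizes a RAC on strings.

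1. Alice encodes $n$ strings into codewords $w_0,\dots,w_{n-1}\in\{0,1\}^k$, using independent codebooks. She inputs their $i$th bits into box $i$.
2. She finds a word of a covering set within distance $pk$ of her outputs $(A_1,\dots,A_k)$. She sends its index, which takes $k(1-h(p))+o(k)$ bits.
3. Bob uses that word as $(A_1',\dots,A_k')$ and inputs the same $b$ everywhere.

By (1), Bob receives $w_b$ with at most $(1-\delta)pk+o(k)$ errors, with probability tending to one. The strings can therefore have length $k(1-h((1-\delta)p))-o(k)$.

Taking all $n$ strings equal to the payload and applying Lemma 2 gives the resource inequality. By concavity, $\gamma_\delta\ge\frac\delta5h'(\frac15)=\frac{2\delta}5$. $\blacksquare$

For $\delta=1/2$, the derivative of $h(p)-h(p/2)$ has the sign of $(1-p)^2-p(2-p)$. The maximum is thus at $p^*=1-1/\sqrt2$, and

$$\gamma:=\gamma_{1/2}=\log\frac{1-p^*/2}{1-p^*}=\log\frac{1+\sqrt2}{2}\approx0.2716 .$$

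The next inequality is that of [5], randomized so that it holds for all of Bob's inputs.

**Resource Inequality 2.** *For every RB,* $\ \mathrm{RB}+1\,\text{c-bit}\ge B_n+\frac1n\,\text{c-bit}$.

For each box the parties share a uniform index $g$. Alice inputs a codeword bit $w$ as $a_g$, and $a_j=x_j\oplus x_g$ for $j\ne g$. She sends $A$ and outputs $X=x_g$. Bob reads $a_y$. If $y\neq g$ he outputs it, and otherwise he outputs $0$ and has learned $w$. Each codeword bit survives independently with probability $1/n$. $\blacksquare$

*Tightness.* For the RB of [4, 5] and a common choice, the protocol of Resource Inequality 1 gives the whole trade-off.

**Theorem 1.** *Let $\mu,r,\kappa\ge0$. The inequality*

$$\mathrm{RB}_{1/2}+\kappa\,\text{c-bit}\ \ge\ \mu\,B_n^*+r\,\text{c-bit}$$

*holds if and only if, for some $p\in[0,1/2]$,*

$$r-\kappa\le h(p)-1+\min\{s,ns\},\qquad\text{where } s=1-h(p/2)-\tfrac{n-1}{n}\mu . \tag{4}$$

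To prove sufficiency, we note that a RAC on strings of length $(n-1)\ell$ simulates $n\ell$ boxes with a common choice. Split the boxes into equal groups $g=0,\dots,n-1$. In group $g$ Alice outputs $X=x_g$. Her string number $y$ lists the bits $x_y\oplus x_g$ of all groups $g\ne y$. Bob outputs these bits, and outputs $0$ in group $y$.

The protocol of Resource Inequality 1 supplies strings of rate $1-h(p/2)$ at communication rate $1-h(p)$. If $s\ge0$, each string has room left for a common payload of rate $s$. If $s<0$, a rate $\frac{n}{n-1}|s|$ of boxes remains. Alice sends their inputs outright, at communication rate $n|s|$. Lemma 2 now gives (4). Necessity is proved in Appendix A. $\blacksquare$

**Corollary 1.** *(a) The costs of $\mathrm{RB}_{1/2}$ satisfy*

$$\frac{n-1}{n\gamma}=c^*\le c\le1+\frac{n-1}{n\gamma},\qquad \frac1\gamma\approx3.68 .$$

*(b) Define $p_n\in(0,1/2)$ by $h(p_n/2)=1/n$. The largest $r$ with $\mathrm{RB}_{1/2}+1\,\text{c-bit}\ge B_n^*+r\,\text{c-bit}$ is $h(p_n)$, and $1/n<h(p_n)<2/n$. With independent choices the largest $r$ lies in $[1/n,h(p_n)]$.*

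For $r=\kappa=0$, condition (4) forces $s\ge0$ and reads $\frac{n-1}{n}\mu\le h(p)-h(p/2)$. This gives $c^*$. The upper bound on $c$ follows by paying the net cost $1-1/n$ of Resource Inequality 2 with Resource Inequality 1.

For $\mu=\kappa=1$, condition (4) reads $r\le h(p)+\min\{s,ns\}$ with $s=1/n-h(p/2)$. This expression increases for $p\le p_n$, since $p_n\le p_2<0.23<p^*$. It decreases afterwards, since $h'(p)<\frac n2h'(p/2)$. Finally, $h(p_n/2)<h(p_n)<2h(p_n/2)$. $\blacksquare$

Thus block coding cannot even double the capacity $1/n$ of [5]. For $n=2$ and a common choice it does raise it, from $0.5$ to about $0.76$.

As $\delta\to0$, the box $\mathrm{RB}_\delta$ converges to the no-signaling RB, but its cost stays bounded away from 1.

**Theorem 2.** *For every $n\ge2$ and $0<\delta\le1/2$, we have $c(\mathrm{RB}_\delta)\ge c^*(\mathrm{RB}_\delta)\ge8/7$.*

The proof is in Appendix B.

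### Arbitrary RBs as building blocks for $B_n$-BOXes

The lower bounds above can be improved by at most a constant factor, whichever binary RB one chooses.

**Theorem 3.** *Every binary $(n\to1)$ RB, signaling or not, has $c(\mathrm{RB})\le12$.*

By Lemma 1 we may take $\mathrm{RB}_\delta$, and we may assume $\delta>0$. We say that two bits, one held by each party, are *shares* of their XOR. We use three subroutines. In the last two, $w$ is a codeword bit that Alice wishes to convey.

**PLAIN (one box).** The inputs are $a=x$, $b=y$ and $A'=0$. By (1), $A$ and $B$ are shares of $x_y\oplus e$, where $e=A\xi$ equals 1 with probability $\delta/2$.

**REPAIR (one box and one c-bit).** The parties start with shares $\tilde X,\tilde Y$ of $x_y\oplus e$.

1. Alice sets $X=\tilde X\oplus w$, inputs $a_j=x_j\oplus X$ for all $j$, and sends $A$.
2. Bob reads $Y=x_y\oplus X$ without error.
3. Bob also computes $Y\oplus\tilde Y=w\oplus e$.

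The $B_n$-BOX is now perfect. The error has moved to the channel that carries $w$, where an ordinary code can remove it.

**PRODUCT (two boxes and one c-bit).** Alice holds a bit $u$ and Bob holds a bit $v$. Unused entries of the boxes are set to zero.

1. Alice inputs $(a_0,a_1)=(w,w\oplus u)$ into box I and obtains $A_{\rm I}$.
2. She inputs $(a_0,a_1)=(A_{\rm I},A_{\rm I}\oplus u)$ into box II and sends its output.
3. Bob reads box II with $b=v$ and obtains $A_{\rm I}\oplus uv$. The parties now hold exact shares of $uv$.
4. Bob uses box I with $b=v$ and $A'=A_{\rm I}\oplus uv$. By (1) he obtains

$$(w\oplus uv)\oplus uv(1\oplus\xi)=w\oplus uv\xi .$$

So $w$ can be corrupted only when $uv=1$. If this event is rare, PRODUCT returns almost all of the bit that it spends.

**Resource Inequality 3.** *For $0<\delta\le1$,*

$$2\,\mathrm{RB}_\delta+h(\delta/2)\,\text{c-bit}\ \ge\ B_n . \tag{5}$$

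*For $0<\delta\le1/2$,*

$$10\,\mathrm{RB}_\delta+\big[3h(\delta^2/2)+h(3\delta^2/4)\big]\,\text{c-bit}\ \ge\ B_n . \tag{6}$$

For (5), run PLAIN and then REPAIR on each of $k$ instances. This spends $k$ bits and delivers a payload of rate $1-h(\delta/2)$. Apply Lemma 2.

For (6), do the following on each instance.

1. Run PLAIN three times. This gives shares $X_i,Y_i$ of $x_y\oplus e_i$, where $e_i=X_i\xi_i$ for $i=1,2,3$.
2. For each pair $i<j$, run PRODUCT on $u_{ij}=X_i\oplus X_j$ and $v_{ij}=Y_i\oplus Y_j\oplus1$.
3. Form shares of the majority of the three bits $X_i\oplus Y_i$, using identity (7) below.
4. Run REPAIR on these shares.

Modulo 2 we have $\mathrm{maj}(t_1,t_2,t_3)=t_1t_2+t_1t_3+t_2t_3$. We also have $\sum_{i<j}u_{ij}v_{ij}=\sum_{i\ne j}X_iY_j$, because every term $X_iY_i$ and every term $X_i$ appears twice on the left. Therefore

$$\mathrm{maj}\big((X_i\oplus Y_i)_i\big)=\mathrm{maj}\big((X_i)_i\big)\oplus\mathrm{maj}\big((Y_i)_i\big)\oplus\bigoplus_{i<j}u_{ij}v_{ij}. \tag{7}$$

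Hence step 3 is local. The majority differs from $x_y$ with probability at most $3(\delta/2)^2$.

Next, $v_{ij}=u_{ij}\oplus e_i\oplus e_j\oplus1$. Thus $u_{ij}v_{ij}=1$ exactly when $X_i\ne X_j$ and $e_i\ne e_j$. The first event has probability $1/2$, and given it the second has probability $\delta$. Each PRODUCT therefore corrupts its codeword bit with probability $\delta^2/2$.

One instance uses $3+6+1=10$ boxes and four c-bits. It provides one use of each of four channels, three with noise probability $\delta^2/2$ and one with noise probability at most $3\delta^2/4$. The noise is independent across instances, and independent of the inputs and codewords. We use a separate code on each channel. All of Alice's steps need only her own data, so she can finish before Bob starts. Lemma 2 gives (6). $\blacksquare$

To finish the proof of Theorem 3, we pay for the communication in (5) or (6) by (3), at a price of at most $5/(2\delta)$ boxes per bit. We use the bound $h(t)\le t\log(\mathrm e/t)$.

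If $\delta\ge1/40$, then (5) gives

$$c\le2+\tfrac54\log\frac{2\mathrm e}{\delta}\le2+\tfrac54\log(80\mathrm e)<12 .$$

If $\delta\le1/40$, the bracket in (6) is at most $4h(9\delta^2/16)$ by concavity. Hence

$$c\le10+\frac{45\delta}{8}\log\frac{16\mathrm e}{9\delta^2}\le10+\frac{9}{64}\cdot13<12,$$

because the middle expression increases on $(0,1/40]$. $\blacksquare$

The constant 12 depends on neither $n$ nor $\delta$, although the required block length does depend on the box. Amortization is essential, since a single accurate box is expensive.

**Theorem 4.** *Let $0<\delta<1$, and let $\epsilon_N$ be the least error with which $N$ copies of $\mathrm{RB}_\delta$ simulate one $B_n$-BOX without communication. If $6N^2\delta\ge1$, then*

$$\frac{(1-\delta)^N}{576N^4}\le\epsilon_N\le\frac{(1-\delta)^N}{2}.$$

For the upper bound, Alice inputs $x$ into box 1, sets all entries of box $i+1$ equal to $A_i$, and outputs $X=0$. Bob works backwards with $b=y$, $A_N'=0$ and $A_i'=B_{i+1}$, and outputs $Y=B_1$. By (1), he errs only if $A_N=1$ and all $N$ coins vanish. The lower bound is proved in Appendix C. $\blacksquare$

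## III. Larger alphabets

We now show that Theorem 3 has no analogue with a constant independent of the alphabet.

### $(n\to1,d)$ RBs and the $B_n^d(+)$-BOX

An $(n\to1,d)$ RB is defined as before, with $a_j,A,A',B\in\mathbb Z_d$. The $B_n^d(+)$-BOX has $x_j,X,Y\in\mathbb Z_d$ and the relation $X+Y=x_y$. In this section the costs $c$ and $c^*$ refer to this target.

We consider two boxes with uniform $A$. They differ in what happens when $A'\ne A$.

- In **RB (u)**, $B$ is then uniform on $\mathbb Z_d$. This box is signaling, and for $d=2$ it is $\mathrm{RB}_{1/2}$.
- In **RB (3)** of [5], $B$ is then uniform on the $d-1$ values other than $a_b$. This box is no-signaling.

### Relationships

Put

$$\Gamma_d=\max_{0\le p\le1}\big[h_d(p)-h_d((1-1/d)p)\big],$$

and let $\theta_d>1$ solve $\theta^{-1}+\theta^{-(d-1)}=1$.

**Theorem 5.** *(a) For RB (u) and $d\ge2$,*

$$\frac{n-1}{n}\,\frac{\log d}{\Gamma_d}=c^*\le c\le c^*+1 .$$

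*(b) For RB (3) and $d\ge3$,*

$$c\ge c^*\ge\frac{n-1}{n}\,\frac{\log d}{\log\theta_d}>1 .$$

*(c) As $d\to\infty$, both $\log d/\Gamma_d$ and $\log d/\log\theta_d$ are $(1+o(1))d$.*

The proof is in Appendix D. Part (b) extends the single-copy inequivalence of [5] to many copies and vanishing error. For trits, $\theta_3$ is the golden ratio and the bound is about $2.28\,\frac{n-1}{n}$.

## IV. Conclusions and open questions

Signaling can make a racbox weaker even asymptotically, and even when it is arbitrarily faint. For bits the damage is bounded: the supremum of the cost, over all $n$ and all RBs, lies between $1/\gamma\approx3.68$ and $12$. For $d$its it is unbounded.

We have not determined this supremum. For $\mathrm{RB}_{1/2}$ our trade-off is exact only under a common choice, and with independent choices a gap of one copy per box remains. For RB (3) we have only a lower bound, and we do not know whether its cost is finite.

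## Appendix A: proof of necessity in Theorem 1

*Setting.* Take a sequence of protocols with vanishing error and with $M,R,C=O(N)$. Give Alice uniform inputs $x$, consisting of $(n-1)M$ bits, and a uniform payload $z$. Give Bob a uniform common choice $y$. By averaging, fix the parties' randomness so that the average error still tends to zero. We may assume that both parties use all the boxes.

Draw Alice's outputs $\mathbf A=(A_1,\dots,A_N)$ and the coins $\xi_i$ in advance. They are independent of each other and of $(x,z)$. Everything Alice computes, including her message $m$, is a function of $(x,z,\mathbf A)$. For fixed $y$, Bob's view is determined by $V=(m,\mathbf B)$, where $\mathbf B=(B_1,\dots,B_N)$.

Let $Z_y\in\{0,1\}^M$ list the values $x_y\oplus X$ that Bob should output. For each $y$, Fano's inequality gives

$$H(Z_y,z|V)=o(N). \tag{8}$$

The strings $Z_y\oplus Z_0$ determine $x$, so

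$$\sum_yH(Z_y|z,\mathbf A)\ge(n-1)M . \tag{9}$$

Part I bounds the entropy of anything Bob can decode. Part II combines his $n$ possible choices.

### Part I

**Lemma 3.** *Let the boxes be $\mathrm{RB}_\delta$ with $\delta\le1/2$. Fix $y$, and let $Z$ be a function of $(x,z,\mathbf A)$. There is a random variable $\pi\in[0,1]$, whose mean is the expected fraction of boxes with $A'\ne A$, such that*

$$H(Z,m|\mathbf A)\le H(Z|V)+C+N\,\mathbb E[h(\pi)-h(\delta\pi)], \tag{10}$$

$$H(Z|m)\le H(Z|V)+N\,\mathbb E[1-h(\delta\pi)]. \tag{11}$$

Let $i_t$ be the box that Bob uses at step $t$, and let $U_t$ be the set of boxes he has not used after that step. Both, as well as his inputs at step $t$, are determined by $m$ and his earlier outputs. Put

$$Q_t=(Z,m,B_{i_1},\dots,B_{i_{t-1}},\mathbf A_{U_t}).$$

The pairs $(Q_t,B_{i_t})$ and $(Q_{t+1},A_{i_{t+1}})$ determine each other. The following sum therefore telescopes:

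$$\sum_{t=1}^N\big[H(A_{i_t}|Q_t)-H(B_{i_t}|Q_t)\big]=H(Z,m,\mathbf A)-H(Z,m,\mathbf B). \tag{12}$$

Since $H(\mathbf A)=N$ and $H(V)\le C+N$, the right side is at least $H(Z,m|\mathbf A)-H(Z|V)-C$.

Let $\pi_t=P(A_{i_t}\ne A'_{i_t}\mid Q_t)$, so that $H(A_{i_t}|Q_t)=\mathbb Eh(\pi_t)$. The coin of box $i_t$ is independent of Alice's data and of Bob's past. By (1) and $\delta\le1/2$, each value of $B_{i_t}$ has probability at least $\delta\pi_t$ given $Q_t$. Thus

$$H(B_{i_t}|Q_t)\ge\mathbb Eh(\delta\pi_t).$$

Taking $\pi=\pi_t$ for a uniform $t$ proves (10). Inequality (11) follows from

$$H(Z|m)-H(Z|V)=I(Z:\mathbf B|m)\le\sum_t\big[1-H(B_{i_t}|Q_t)\big].\qquad\blacksquare$$

### Part II

Let $\delta=1/2$, and apply Lemma 3 to $Z=(Z_y,z)$ for each $y$. Let $\alpha$ and $\beta$ be the averages over $y$ of $\mathbb E[1-h(\pi/2)]$ and $\mathbb E[1-h(\pi)]$. Averaging (10), and using (8) and (9), gives

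$$R+\tfrac{n-1}{n}M\le C+N(\alpha-\beta)+o(N). \tag{13}$$

For each $y$ we also have

$$R+(n-1)M=H(x,z|\mathbf A)\le H(Z_y,z,m|\mathbf A)+\sum_{y'\ne y}H(Z_{y'}|m).$$

Bound the first term by (10) and the others by (11), and average over $y$. This gives

$$R+(n-1)M\le C+N(n\alpha-\beta)+o(N). \tag{14}$$

It remains to replace $\pi$ by a constant. Define $\psi$ on $[0,1]$ by $\psi(h(p))=h(p/2)$ for $0\le p\le1/2$. Its derivative is

$$\psi'(h(p))=\frac12\left(1+\frac{\log\frac{2-p}{1-p}}{\log\frac{1-p}{p}}\right).$$

This increases with $p$, so $\psi$ is convex. Moreover $h(\pi/2)\ge\psi(h(\pi))$ for all $\pi\in[0,1]$.

Choose $p\in[0,1/2]$ with $1-h(p)=\beta$. Jensen's inequality gives $\alpha\le1-h(p/2)$. Substitute this into (13) and (14), divide by $N$, and pass to a subsequence along which $p$ converges. The two resulting bounds together are (4). $\blacksquare$

## Appendix B: proof of Theorem 2

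We keep the setting of Appendix A, now with $C=R=0$. Let $q$ be the expected fraction of boxes with $B\ne a_b$, averaged over $y$. It equals $1-\delta$ times the expected fraction with $A'\ne A$. Part I shows that a high rate forces $q$ to be small. Part II shows that a small $q$ forces a low rate.

### Part I

**Lemma 4.** *Let $0<\delta\le1/2$. Consider a deterministic protocol on $N$ copies of $\mathrm{RB}_\delta$, without communication. Let $\epsilon$ be the error probability of one simulated box, averaged over the $M$ boxes, uniform $x$ and a uniform common $y$. Then*

$$M\left(1-\frac{h(\epsilon)}{\delta}\right)\le N\log(2-2q). \tag{15}$$

Let $Z=(x,\mathbf X)$, where $\mathbf X$ lists Alice's $M$ outputs, and put $K=H(\mathbf X|x)$. Then $H(\mathbf A|Z)=N-K$. Fix $y$ and put $D_y=N-H(\mathbf B|Z)$.

Let $T_i$ be Alice's record of indices and outputs before she uses box $i$, and let $S_i$ be Bob's. Put $W_i=(Z,T_i,S_i)$. This variable determines all inputs to box $i$. The coin $\xi_i$ is independent of $(x,\mathbf A,S_i)$.

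The probability of a leaf of a decision tree is the product of the conditional probabilities along its path. The chain rule can therefore be indexed by boxes even when the order is adaptive. Applying it in Bob's order and in Alice's order gives

$$H(\mathbf B|\mathbf A,Z)=\sum_iH(B_i|S_i,\mathbf A,Z)=\sum_iH(B_i|A_i,W_i),$$

$$H(\mathbf A|\mathbf B,Z)=\sum_iH(A_i|T_i,\mathbf B,Z)\le\sum_iH(A_i|B_i,W_i).$$

The first line uses (1) and the independence of $\xi_i$. The second uses that $S_i$ is a function of $\mathbf B$. Subtracting the first from the second gives

$$D_y-K=H(\mathbf A|Z)-H(\mathbf B|Z)\le\sum_i\big[H(A_i|W_i)-H(B_i|W_i)\big]. \tag{16}$$

The chain rule in Bob's order also gives

$$D_y\le\sum_i\big[1-H(B_i|W_i)\big]. \tag{17}$$

Let $\sigma_i=P(A_i\ne A_i'|W_i)$ and $\sigma_i'=(1-\delta)\sigma_i$. Then $H(A_i|W_i)=\mathbb Eh(\sigma_i)$ and $H(B_i|W_i)=\mathbb Eh(\sigma_i')$. In terms of the binary relative entropy,

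$$h(\sigma_i')-(1-\delta)h(\sigma_i)=\delta\,\mathrm{KL}(0\|\sigma_i')+(1-\delta)\,\mathrm{KL}(\sigma_i\|\sigma_i')\ge-\delta\log(1-\sigma_i').$$

Put $\lambda=(1-\delta)/\delta\ge1$, and add $\lambda$ times (16) to (17). By the last display, the right side is at most $\sum_i\mathbb E\log(2-2\sigma_i')$. Let $D$ be the average of $D_y$ over $y$. Jensen's inequality yields

$$D+\lambda(D-K)\le N\log(2-2q). \tag{18}$$

Now let $G=\frac1n\sum_yH(Z_y)$. We need three facts about $G$.

- The strings $Z_0,\dots,Z_{n-1}$ determine $(x,\mathbf X)$, so $nG\ge(n-1)M+K$.
- Since $H(Z_y)\ge H(Z_y|x)=K$, we have $G\ge K$.
- We have $H(Z_y)\le I(Z:\mathbf B)+H(Z_y|\mathbf B)\le D_y+H(Z_y|\mathbf B)$. Fano's inequality for each bit and concavity of $h$ then give $G\le D+Mh(\epsilon)$.

Using them in this order,

$$M\le G+\frac{G-K}{n-1}\le G+\lambda(G-K)\le D+\lambda(D-K)+\frac{Mh(\epsilon)}{\delta}.$$

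Together with (18) this proves (15). $\blacksquare$

### Part II

Subadditivity of $h$ gives $h(\pi)-h(\delta\pi)\le h((1-\delta)\pi)$. Hence (8), (9), (10) and Jensen's inequality imply

$$\tfrac{n-1}{n}M\le Nh(q)+o(N).$$

Combining this with (15), for fixed $\delta$ and vanishing error,

$$M/N\le\min\{2h(q),\ \log(2-2q)\}+o(1).$$

If $q\le1/12$, the first entry is below $0.83$. If $q\ge1/12$, the second is at most $\log(11/6)<7/8$. Therefore $c^*\ge8/7$. $\blacksquare$

## Appendix C: proof of the lower bound in Theorem 4

Fix the parties' randomness so that the average error is at most $\epsilon_N$. Run this protocol on $\mathrm{RB}_{\eta}$, where $\eta=1/(6N^2)\le\delta$, and call its average error $\epsilon'$. The probability of each pattern of coins grows by a factor of at most $(1-\delta)^{-N}$. Hence

$$\epsilon'\le(1-\delta)^{-N}\epsilon_N .$$

If all coins are set to zero, the boxes are no-signaling. Bob's record before he uses box $i$ comes from the other boxes, so it is then independent of $A_i$. In that case $B_i\ne a_b$ with probability exactly $1/2$.

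Under $\mathrm{RB}_\eta$, all coins vanish with probability at least $1-N\eta$. Coupling the two runs gives $q\ge\frac12-N\eta$. Lemma 4 with $M=1$ now yields

$$1-\frac{h(\epsilon')}{\eta}\le N\log(1+2N\eta)\le3N^2\eta=\frac12 .$$

Since $h(t)\le2\sqrt t$, we obtain $\epsilon'\ge\eta^2/16=1/(576N^4)$. $\blacksquare$

## Appendix D: proof of Theorem 5

### Part I: lower bounds

Use the setting of Appendix A over $\mathbb Z_d$, with $C=R=0$ and with $Z_y$ listing the values $x_y-X$. Identity (12) is unchanged, and $H(\mathbf A)=N\log d\ge H(\mathbf B)$. Suppose that every summand of (12) is at most $\Delta$. Then $H(Z_y|\mathbf A)\le N\Delta+o(N)$, and the analogue of (9) gives

$$\tfrac{n-1}{n}M\log d\le N\Delta+o(N). \tag{19}$$

Condition on a value of $Q_t$, and let $\pi$ be the conditional probability that $A'\ne A$ at step $t$. The conditional entropy of $A$ is at most $h_d(\pi)$. Write $\mathbf 1_a$ for the point mass at $a$.

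For RB (u), the conditional law of $B$ is a mixture of laws $(1-\pi)\mathbf 1_a+\pi\,\mathrm{Unif}(\mathbb Z_d)$. Each has entropy $h_d((1-1/d)\pi)$. By concavity of entropy we may take $\Delta=\Gamma_d$.

For RB (3), it is a mixture of laws $(1-\pi)\mathbf 1_a+\pi\,\mathrm{Unif}(\mathbb Z_d\setminus\{a'\})$. If $a=a'$, the entropy is $h_d(\pi)$. Otherwise two atoms, of masses $u=1-\pi$ and $v=\pi/(d-1)$, have been merged. This lowers the entropy by

$$u\log\frac{u+v}{u}+v\log\frac{u+v}{v}\le\big(u+(d-1)v\big)\log\theta_d=\log\theta_d .$$

Here we used Gibbs' inequality with the distribution $(\theta_d^{-1},\theta_d^{-(d-1)})$. So we may take $\Delta=\log\theta_d$.

Inequality (19) now gives both lower bounds. The bound in (b) exceeds 1 because $\theta_d\le\theta_3<\sqrt3\le\sqrt d$.

### Part II: upper bounds and asymptotics

The maximum defining $\Gamma_d$ is attained at some $p\le1-1/d$. Beyond that point $h_d(p)$ decreases while $h_d((1-1/d)p)$ increases.

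Run the protocol of Resource Inequality 1 over $\mathbb Z_d$ with this $p$. It spends $\log d-h_d(p)$ bits per copy of RB (u), and realizes a RAC on strings of rate $\log d-h_d((1-1/d)p)$. The surplus is $\Gamma_d$. Lemma 2 applies, since RB (u) with $b=A'=0$ is a channel of positive capacity.

The grouping in the proof of Theorem 1, with $x_y-x_g$ in place of $x_y\oplus x_g$, uses $\frac{n-1}{n}\log d$ bits of each string per simulated box. This gives the stated value of $c^*$. Resource Inequality 2 over $\mathbb Z_d$ uses one copy and the same net number of bits per box, with independent choices. This gives $c\le c^*+1$.

For (c), put $p'=(1-1/d)p$. Then

$$h_d(p)-h_d(p')=\frac pd\log(d-1)+h(p)-h(p').$$

Concavity gives $\frac pd h'(p)\le h(p)-h(p')\le\frac1d$. The upper estimate holds for all $p$, and we apply the lower one with a fixed $p$ arbitrarily close to 1. It follows that $\Gamma_d=(1+o(1))(\log d)/d$.

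Finally, $t=\ln\theta_d$ solves $1-\mathrm e^{-t}=\mathrm e^{-(d-1)t}$. The left side increases in $t$ and the right side decreases. At $t=s(\ln d)/d$ with fixed $s>0$, they are asymptotic to $s(\ln d)/d$ and $d^{-s}$. For large $d$, the left side is thus the smaller if $s<1$ and the larger if $s>1$. Hence $\log\theta_d=(1+o(1))(\log d)/d$. $\blacksquare$
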